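# A Computable Cutoff for $k$-Multiparty Compatibility of Exact, Paced Session Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Yoshida's $k$-multiparty compatibility ($k$-MC) verifies communicating session automata once a channel bound $k$ is given. Whether a suitable bound exists is undecidable. We prove a computable cutoff for systems of directed automata that are (i) *exact*: each reception offers precisely the labels among which its sender chose; and (ii) *paced*: each cycle of an automaton uses all or none of its channels in each 2-connected component of the topology. Such a system, with any number of participants and any topology, is $k$-MC for some $k$ if and only if it is $K$-MC, for a bound $K$ triply exponential in its size. By contrast, safety alone and the existence of an exhaustive bound alone are both undecidable on this class. For two participants the cutoff is singly exponential and the problem is EXPSPACE-complete.

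## 1 Introduction

Finite automata that communicate over FIFO channels can simulate Turing machines [3], so their verification usually proceeds under a bound on the channels. For automata that represent session types, Lange and Yoshida [13] identified a condition under which a bounded analysis is conclusive. A system is *$k$-multiparty compatible* if, with channels of capacity $k$, it has no communication error ($k$-safety) and no send action is disabled for good ($k$-exhaustivity). For directed automata, this implies safety with unbounded channels.

The method does not say which $k$ to use. The tool of [13] tries $k=1,2,\dots$ up to a limit chosen by the user, and reaching the limit proves nothing. No limit works in general, since the existence of $k$ is undecidable [13, Remark 4]. The question is much older than $k$-MC. Gouda, Manning and Yu [11] asked it for two machines, proved it undecidable, and solved it for machines that mirror each other.

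The usual undecidability proof circulates a Turing machine's tape through the channels. The sender of each letter has no choice, while its receiver must be prepared for every letter. Thus the receiver offers branches that cannot be taken at that moment. We call a system *exact* when this never happens. Exactness is the asynchronous counterpart of matching selections with branchings label for label, without merging or width subtyping.

**Example 1.** A server answers each *short* request with one message and each *long* request with two. A client chooses its requests freely, keeps two of them in flight, and remembers their kinds in order to collect the answers. This system is exact, its rates depend on the labels, and it cannot run synchronously. The client-server-logger system of [13, Fig. 1] is also exact once its unused branch *err* is deleted. Both systems are *paced*: no loop uses one of the two client-server channels without the other.

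We show that exact, paced systems of directed automata have a computable cutoff (Theorem 1). The search for $k$ thereby becomes a decision procedure (Theorem 2). For two paced automata, exactness can be dropped if the bound is measured against the size of their local projections (Corollary 1).

These systems can still encode Turing machines, because a participant may check that its own free choices follow a computation. Indeed, safety is undecidable for them, and so is $k$-exhaustivity for some $k$ (Theorem 5). What makes the conjunction decidable is that it constrains the participants from both sides. Exhaustivity limits how far they drift apart, and safety prevents them from drifting through each other. We show that, once they are far apart, such two-sided control forces them to follow a common finite-state clock.

*Synopsis.* Section 2 gives the definitions and § 3 states the cutoff. In § 4 we reduce it to a theorem on two-tape automata. Section 5 gives lower bounds, § 6 discusses related work and § 7 concludes. The proofs are in the appendix.

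## 2 Communicating Automata, Exactness and Pacing

Fix a finite alphabet $\Sigma$. A *system* $S=(M_p)_p$ has one deterministic finite automaton for each participant $p$. Its transitions are labelled $pq!a$ (append $a$ to the channel $pq$) or $qp?a$ (remove $a$ from the head of $qp$).

**All automata in this paper are directed:** the transitions leaving a state use a single channel. A state is therefore *sending*, *receiving* or *final*. Its *menu* is the set of letters on its transitions. The size $|S|$ counts states, transitions and letters.

A configuration consists of the local states and the channel contents. Initially all channels are empty. An execution is *$k$-bounded* ($k\ge1$) if no channel ever holds more than $k$ messages. The set $RS_k(S)$ contains the configurations reached by such executions.

**Definition 1 (Compatibility [13]).** $S$ is *$k$-safe* if, from every $s\in RS_k(S)$:

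- **(ER)** the head of each nonempty channel is received in some $k$-bounded execution;
- **(PG)** each participant in a receiving state moves in some $k$-bounded execution.

It is *safe* if this holds for $k=\infty$. It is *$k$-exhaustive* if, from every $s\in RS_k(S)$, each send transition leaving the current state of a participant $p$ is the first action of $p$ in some $k$-bounded execution. It is *$k$-MC* if it is $k$-safe and $k$-exhaustive.

We use two results of [13]. A $k$-MC system of directed automata is safe (Proposition 1 and Theorem 1 there). Moreover, $k$-MC can be checked in space polynomial in $|S|$ and $k$ (Theorem 2 there).

**Definition 2 (Exactness).** $S$ is *exact* if, whenever an execution receives a message, the state that receives it and the state that sent it have the same menu.

The *topology* of $S$ is the undirected multigraph on the participants with one edge for each channel occurring in $S$. The channels $pq$ and $qp$ form a cycle of length two. A *block* is a 2-connected component, that is, a maximal set of at least two edges, any two of which lie on a common simple cycle.

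**Definition 3 (Pacing).** $S$ is *paced* if, for every participant $p$ and block $B$, each cycle of $M_p$ uses either all or none of the channels of $B$ incident to $p$.

Pacing does not constrain bridges. It also allows different cycles to use the channels in different proportions.

## 3 A Cutoff for Compatibility

**Theorem 1.** There is a computable, triply exponential function $K$ with the following property. If an exact, paced system $S$ is $k$-MC for some $k$, then it is $k$-MC for every $k\ge K(|S|)$. For two participants one can take $K(n)=2^{O(n^2\log n)}$.

Exactness is a semantic condition, but it need not be known in advance.

**Theorem 2.** Given a paced system, it is decidable whether it is both exact and $k$-MC for some $k$. If so, the least such $k$ is computable. For two participants the problem is in EXPSPACE.

*Remark 1.* Theorem 1 also holds for systems that become exact and paced when the transitions fired by no execution are deleted. In a safe system, this deletion changes neither the executions nor the kind of any reachable state.

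For two participants, each hypothesis can be traded for something else. The *local traces* of $p$ are the projections onto $p$ of the executions of $S$. They are the traces of the local projections studied in [13].

**Corollary 1.** Let $S$ be a paced system with two participants, not necessarily exact. Suppose their sets of local traces are accepted by deterministic automata of total size $n$. If $S$ is $k$-MC for some $k$, then it is $k$-MC for some $k\le 2^{O(n^2\log n)}$.

**Corollary 2.** Given a system with two participants, not necessarily paced, it is decidable whether it is at once exact, safe and finite-state.

## 4 Readers and Their Lag

In an exact system, we can regard both ends of a channel as reading the same infinite word.

**Definition 4 (Reader).** A *reader* over a finite set of tapes has finitely many states, at least one of them initial. Each state is assigned a tape and has a nonempty set of successors for every letter. Every cycle must visit every tape.

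An input assigns a word of $\Sigma^\omega$ to each tape. A run repeatedly consumes the next letter on the tape of its current state and moves to a successor. Runs are infinite and exist on every input. In a reader with $n$ states, **any $n$ consecutive steps read every tape**.

**Definition 5 (Network and lag).** A *network* is a connected loopless multigraph with a reader at each vertex, whose tapes are the incident edges. A *run* consists of an input and a run of each reader on it. A *cut* chooses a prefix of each of these runs. Its *skew* is the largest difference between the numbers of letters read by the two ends of an edge.

The network has *lag at most $L$* if, in every run, every prefix of every reader belongs to a cut of skew at most $L$.

### 4.1 From systems to networks

Order $\Sigma$. For a nonempty menu $A$, let $a|A$ be $a$ if $a\in A$, and $\min A$ otherwise.

Let $B$ be a block of a paced system. A *$B$-state* is a state whose channel is in $B$. The *network of $B$* has the following reader for each participant $p$ of $B$.

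- Its states are the $B$-states of $M_p$, together with a *sink*. The sink is a cycle that reads each tape once and ignores the letters.
- On letter $a$, a $B$-state with menu $A$ takes its transition with letter $a|A$. It then follows any path of transitions outside $B$, possibly empty, to a $B$-state. If there is no such path, it enters the sink.
- Its initial states are obtained by following such paths from the initial state of $M_p$, again with the sink as default.

Pacing ensures that this is a reader.

Fix $k$. A participant *waits for* the other end of its current channel if it is receiving from an empty channel, or sending to one that holds $k$ messages. A *circular wait* is a cycle of participants, each waiting for the next.

**Lemma 1.** A safe system is $k$-MC if and only if no configuration in $RS_k(S)$ has a circular wait. In that case, for every execution there is a $k$-bounded execution that extends its projection on each participant.

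**Lemma 2.** If $S$ is exact, paced and $k$-MC, then the network of every block has lag at most $k$.

**Lemma 3.** Let $S$ be safe and paced, with $m$ participants. Suppose the networks of its blocks have lag at most $L$ and their readers have at most $n$ states. Then $S$ is $k$-MC for all $k\ge L+(L+1)(2n)^m$.

### 4.2 A finite lag is computably bounded

For a run $\alpha$ of a two-tape reader, let $\alpha(t)=(\alpha_1(t),\alpha_2(t))$ count the letters read on each tape in the first $t$ steps. Put
$$\operatorname{dist}(\alpha,\beta)=\sup_t|\alpha_1(t)-\beta_1(t)|.$$
The next theorem is the core of the paper.

**Theorem 3.** Consider a two-tape reader with $n$ states. If $\operatorname{dist}(\alpha,\beta)$ is bounded over all pairs of runs on a common input, then it is bounded by $n^{O(n^2)}$.

The proof identifies two input prefixes when they lead to runs at bounded distance. A large distance between two runs yields classes in which a loop can be inserted on *one* tape alone. Such an insertion may displace a run only by a bounded amount, and this forces an identity between slopes. The identity gives a finite-state clock on each tape, and all runs keep the two clocks aligned.

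**Theorem 4.** If a network has finite lag, then its lag is at most a computable, triply exponential function of its size. For two readers with $n$ states in total, joined by two edges, it is at most $n^{O(n^2)}$. Here, as in every topology, we assume that at most two edges join any pair of vertices.

## 5 Undecidability and Hardness

**Theorem 5.** The following problems are undecidable for paced systems with two participants:

1. safety of exact systems;
2. $k$-exhaustivity, for some $k$, of exact systems;
3. $k$-MC, for some $k$, of systems that satisfy exactness on one of the two channels.

**Theorem 6.** Deciding whether an exact, paced system with two participants is $k$-MC for some $k$ is EXPSPACE-hard. There are such systems of size polynomial in $N$ whose least bound exists and is at least $2^N$.

## 6 Related Work

*Theory of communicating automata.* The existence of a channel bound is undecidable in several formulations [3,10,11]. The framework of Bollig et al. [2] decides existential boundedness for a given bound. The closest positive result is that of Gouda, Manning and Yu [11] for mirror-image machines. Exact automata need not order their actions alike, and we allow any number of them. Darondeau et al. [7] decide bounded schedulability for tasks whose messages do not select branches.

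*Asynchronous subtyping.* Bravetti, Carbone and Zavattaro [4] prove that subtyping is undecidable without covariance and contravariance. They prove separately that it is undecidable under an existentially quantified bound. Theorem 2 shows that the corresponding two restrictions on compatibility are decidable *together*, for paced systems. Theorem 5(1) is a version of their first result, and the device of diverting unfaithful choices into a harmless mode comes from their work.

*Dataflow and multitape automata.* Lemma 1 is in essence the characterisation of artificial deadlock in process networks [9,15]. Our clocks generalise the balance equations of dataflow [14]. With data-dependent rates, bounded scheduling is undecidable in general [5].

The role of exactness was suggested by deterministic multitape automata, whose inclusion problem is undecidable while equivalence is decidable [1,12]. Those results compare languages. Readers accept every input, and Theorem 3 compares head positions. Delays between transducer runs are studied in [8], and our last step, which shows that cycles have weight zero, resembles Choffrut's twinning argument [6].

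## 7 Conclusions

For exact, paced systems of directed automata, one bounded check decides whether any channel bound makes the system compatible. For two participants this problem is EXPSPACE-complete.

Both hypotheses exclude useful protocols. Exactness excludes forwarding a choice to a receiver that does not already know it, and Theorem 5(3) shows that it cannot simply be dropped. Pacing excludes loops that use only part of a block, such as one-way streaming within a two-way session. We have not determined whether pacing is necessary, even for two participants. Nor do we claim that the multiparty bound is optimal.

## A Proofs for Section 3 (cutoff)

In a safe system, a participant that is receiving from a nonempty channel can consume its head at once, by (ER) and directedness. Hence:

> (†) In a safe, exact system, the menu of such a participant is the menu from which the head was sent.

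**Proof of Theorem 1.** The system is safe by [13]. Its blocks have finite lag by Lemma 2. Theorem 4 bounds these lags, and Lemma 3 gives $K$. ∎

**Proof of Theorem 2.** Check $K(|S|)$-MC. If the check fails, reject; this is correct by Theorem 1. Otherwise, tag each message with its sender's menu and search the $K(|S|)$-bounded executions for a violation of exactness. By Lemma 1, any violation occurs in such an execution. Both checks use space polynomial in $|S|$ and $K(|S|)$. The least bound is found by enumeration. ∎

**Proof of Corollary 1.** Replace the two automata by trim deterministic automata for their local traces. The executions are unchanged. By (PG), so is the kind of state reached by each local trace. The new system is therefore $k$-MC for the same values of $k$. It is directed. It is also paced, since iterating one of its cycles yields a cycle of the original automaton.

It remains to prove exactness. Suppose $p$ sends its $i$-th message after the local trace $\sigma_p$, and $q$ receives it after $\sigma_q$.

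The trace $\sigma_q$ contains the first $i-1$ letters sent by $p$, and every letter received in $\sigma_p$. As $p$ is deterministic and directed, $\sigma_q$ determines $\sigma_p$. So every letter that $q$ can receive after $\sigma_q$ is in the menu of $p$ after $\sigma_p$.

Conversely, the actions of $\sigma_p$ and $\sigma_q$ form an execution that leaves $pq$ empty. Then $p$ can send any letter of its menu, and $q$ can receive it by (ER). Thus the menus agree, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Delete the states that are unreachable in each automaton's own graph.

In an exact, safe system, every finite path of $M_p$ is a local trace. To see this, pad the letters of the path on each channel to an infinite word. Let both participants follow these words, replacing a letter $a$ by $a|A$ at a state with menu $A$. By (†), their labels match. Whenever $p$ waits for a message, $q$ consumes finitely many messages and then sends, since otherwise (PG) fails.

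Consequently, a cycle of sends makes the system infinite-state. A cycle of receives forces the partner to have arbitrarily long paths of sends, and hence a cycle of sends. So we reject if some cycle uses only one channel.

Otherwise $S$ is paced, and we apply Theorem 2. This is correct because a safe, finite-state system is $k$-MC for large $k$, and because the converse holds here, as follows.

If $S$ has at most one channel, its automata are acyclic. Otherwise, suppose $S$ is exact and $k$-MC. In a reachable configuration, let $p$ and $q$ have performed $(i,j)$ and $(i',j')$ actions on $(pq,qp)$, so that $j\le j'$. By Lemma 2, the run of $q$ has a point $(i'',j'')$ with $i''\ge i-k$ and $j''\le j'+k$. Hence $i-i'\le k+n(k+1)$, where $n$ bounds the size of the readers. The other channel is symmetric. ∎

## B Proofs for Section 4 (lag)

### B.1 Systems and networks

**Proof of Lemma 1.** The members of a circular wait never move again within the bound. This contradicts (PG) or $k$-exhaustivity.

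Conversely, assume there is no circular wait. Take $s\in RS_k(S)$ and any finite execution $\varphi$ from $s$, bounded or not. By safety, we can extend $\varphi$ to a finite or infinite execution $\psi$ in which every message is received and every participant either moves infinitely often or terminates. It suffices to serve the channels and participants in turn.

Let each participant perform its projection of $\psi$, under a maximal fair $k$-bounded schedule from $s$. Labels match as they do in $\psi$, and an enabled action stays enabled until it is fired.

Call a participant *stuck* if it stops before completing its projection. It then waits forever for another participant. The latter is stuck too, because its projection contains the missing send or receive. So the stuck participants would eventually form a circular wait.

Hence all projections are completed. Taking $\varphi$ empty gives (ER) and (PG). Taking $\varphi$ to be a single send gives $k$-exhaustivity. Taking $s$ initial gives the last claim. ∎

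**Proof of Lemma 2.** Fix a run of the network of $B$. For each participant $p$ of $B$, lift the part of its run before the sink to a path $\pi_p$ of $M_p$. If $\pi_p$ is finite, no $B$-state is reachable from its end; we then say that $p$ is *done* there.

Take a maximal interleaving of the non-sink steps that keeps between $0$ and $k$ messages in each channel of $B$.

*Claim.* Each finite prefix of this interleaving is the restriction to $B$ of a $k$-bounded execution of $S$. In this execution, each $p$ follows $\pi_p$ and stops at its next $B$-state, or is done.

The actions in $B$ can be performed when their turn comes, by (†). Consider an action of $\pi_p$ outside $B$. Let $X_p$ be the set of other participants connected to $p$ once the edges of $B$ are removed. Since $B$ is a block, these sets are pairwise disjoint and contain no participant of $B$. Every edge leaving $X_p$ ends at $p$.

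By (PG) or $k$-exhaustivity, some $k$-bounded execution without $p$ enables $p$ to move. Its restriction to $X_p$ does so too, and we follow this restriction.

We must also control the labels. The relevant part of $\pi_p$ prescribes letters at finitely many positions of the channels from $X_p$ to $p$. When a participant with menu $A$ is about to send at a position with prescribed letter $a$, let it send $a|A$ instead. Then choose a new enabling execution. This happens finitely often.

When $p$ comes to receive that message, its menu is $A$ by (†). Its menu contains $a$, so the message is $a$. This proves the claim.

If the interleaving is infinite, some reader moves infinitely often. It uses all its tapes infinitely often, so its neighbours move infinitely often as well. By connectivity, every prefix of every reader occurs in the interleaving, in a cut of skew at most $k$.

If the interleaving is finite, the claim gives a configuration in $RS_k(S)$ where each participant of $B$ is done or waits on a channel of $B$. By (ER) and (PG), none of them waits for a participant that is done. There is no circular wait, so all are done. By (ER), the channels of $B$ are empty.

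The sinks therefore start from a cut of skew $0$. Running them round by round keeps the skew at most $1$. ∎

**Proof of Lemma 3.** Suppose a configuration of $RS_k(S)$ has a circular wait $p_1,\dots,p_l$. Its channels form a simple cycle, so they lie in a block $B$. By safety they are not all empty. Say $p_1$ waits on a full channel.

The execution gives prefixes of a run of the network of $B$, with input extending the letters sent. Let $t_i$ be the length of the prefix of $p_i$. Choose a cut of skew at most $L$, with lengths $t'_i$, such that $t'_1=t_1$. Put $x_i=t'_i-t_i$.

On the channel where $p_i$ waits, $p_{i+1}$ has performed no more actions than $p_i$. For $i=1$ it has performed $k$ fewer. Hence
$$x_2\ge k-L,\qquad x_{i+1}\ge\lfloor x_i/n\rfloor-L,$$
where the second inequality holds whenever its right side is positive.

If $x_i\ge(L+1)(2n)^r$ with $r\ge1$, it follows that $x_{i+1}\ge(L+1)(2n)^{r-1}$. Going round the cycle gives $x_1>0$, a contradiction. Lemma 1 completes the proof. ∎

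### B.2 Two tapes

Fix a reader satisfying the hypothesis of Theorem 3. It has $n\ge2$ states. Words named $u$ belong to tape 1 and words named $v$ to tape 2.

For $\mu,\mu'\in\Sigma^*\times\Sigma^*$, let $d(\mu,\mu')$ be the supremum of $\operatorname{dist}(\alpha,\alpha')$ over all inputs $w$, all runs $\alpha$ on $\mu w$ and all runs $\alpha'$ on $\mu'w$.

The function $d$ is symmetric. It satisfies the triangle inequality, because runs exist on every input. Also $d(\mu\nu,\mu'\nu)\le d(\mu,\mu')$, and $d(\mu,\mu)<\infty$ by hypothesis.

Thus $d<\infty$ is a right congruence, and $\Sigma^*\times\Sigma^*$ acts on its *classes*. We write $x\cdot u$ for $x\cdot(u,\epsilon)$ and $x\cdot v$ for $x\cdot(\epsilon,v)$. These two actions commute.

If two finite runs end in the same state $s$, the prefixes they have read are equivalent. Indeed, the runs can be continued identically, and the hypothesis controls all other runs. Write $[s]$ for this class. A path from $s$ to $s'$ that reads $(u,v)$ gives $[s]\cdot(u,v)=[s']$.

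Call a class $x$ *loose* if $\{x\cdot v: v\in\Sigma^*\}$ is finite. By commutation, every $x\cdot\mu$ is then loose.

For two runs $\alpha,\beta$ on a common input, put $g(t)=\alpha_1(t)-\beta_1(t)$. This *gap* starts at $0$ and changes by at most $1$ per step. Let $G=(4n^3)^{n^2+1}$.

**Lemma 4.** If $g(t)\ge G$, then the class of the state of $\alpha$ at time $t$ is loose.

*Proof.* For each $\gamma=(4n^3)^e$ with $1\le e\le n^2+1$, choose a time up to $t$ at which the gap is $\gamma$. At $n+1$ of these times, $\alpha$ is in the same state. Let $x$ be its class.

Consider one of these times, with $\alpha$ at $(i,j)$ and $\beta$ at $(i-\gamma,j+\gamma)$. The last point of $\beta$ with second coordinate $j$ is $(i-h,j)$, where
$$\gamma\le h\le\gamma+n(\gamma+1)\le3n\gamma.$$

Let $\mathbf v$ be any infinite word. Continue $\beta$ from that point, keeping tape 1 and replacing the rest of tape 2 by $\mathbf v$. When it reaches first coordinate $i$, it has read a prefix $v$ of $\mathbf v$ with
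$$\gamma/n\le|v|\le3n^2\gamma.$$
So $x\cdot v$ is the class of a state.

These ranges of lengths are disjoint for distinct $\gamma$. Hence $\mathbf v$ has $n+1$ distinct prefixes $v$, of length at most $3n^2G$, for which $x\cdot v$ is the class of a state. Two of these classes coincide.

Every word of length at least $3n^2G$ can therefore be shortened without changing its action on $x$. So $x$ is loose, and so are all later classes along $\alpha$. ∎

An infinite word $\mathbf u$ is *recurrent at $x$* if there are words $u_1,u,u_2$, with $u\ne\epsilon$, such that
$$\mathbf u=u_1u^\omega,\qquad x\cdot u_1u=x\cdot u_1,\qquad x\cdot u_1u_2=x.$$
The definition for tape 2 is the same.

**Lemma 5.** Let $x$ be loose. Suppose that $x\cdot(u_1,v_1)=y$, $\;y\cdot(u,v)=y$ and $y\cdot(u_2,v_2)=x$, with $u,v\ne\epsilon$. Then $u_1u^\omega$ and $v_1v^\omega$ are recurrent at $x$.

*Proof.* Since $y$ is loose, $y\cdot v^i=y\cdot v^{i+N}$ for some $i$ and some $N\ge1$. Applying $u^i$ gives $y=y\cdot v^N$. Applying $u^N$ to this gives $y\cdot u^N=y$.

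The same argument applies to the loop $(u_1u_2,v_1v_2)$ at $x$. Passing to a common multiple $N$, we also get
$$x\cdot(u_1u_2)^N=x=x\cdot(v_1v_2)^N.$$
In particular, $x$ can be regained from $x\cdot u_1$ using tape 1 alone.

The word $v_2(v_1v_2)^{N-1}$ sends $y$ to $x\cdot u_1$. Applying it to $y\cdot u^N=y$ gives $x\cdot u_1u^N=x\cdot u_1$. Thus $u_1u^\omega$ is recurrent, with period $u^N$. The same computation works for tape 2. ∎

Let $\mathbf u,\mathbf v$ be ultimately periodic and let $\mu\in x$. Fixing one successor for each state and letter gives an ultimately periodic run on $\mu(\mathbf u,\mathbf v)$. It stays within bounded distance of a line of finite positive slope. By the definition of classes, the slope is the same for every run and every $\mu\in x$. With $x$ understood, denote it by $r(\mathbf u,\mathbf v)$.

**Lemma 6.** If $\mathbf u,\mathbf u',\mathbf v,\mathbf v'$ are recurrent at $x$, then
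$$r(\mathbf u,\mathbf v)\,r(\mathbf u',\mathbf v')=r(\mathbf u,\mathbf v')\,r(\mathbf u',\mathbf v).$$

*Proof.* Let $\theta$ be the left side divided by the right side. We prove $\theta\le1$. Exchanging $\mathbf u$ and $\mathbf u'$ then gives equality.

A *segment of type $\mathbf u$* is a word $u_1u^\ell u_2$, in the notation of the definition of recurrence. It fixes $x$. Define segments of the other three types likewise.

Fix $\mu\in x$. Consider inputs that continue $\mu$ with segments of alternating types $\mathbf u,\mathbf u'$ on tape 1, and $\mathbf v,\mathbf v'$ on tape 2. The segment boundaries divide the plane into rectangles.

*In a rectangle of types $(\mathbf u,\mathbf v)$, every run stays within a constant distance of a line of slope $r(\mathbf u,\mathbf v)$. The constant is independent of the segment lengths. The same holds for the other types.*

To see this, note that a run spends boundedly many steps of the rectangle with a head outside the periodic parts. When both heads are first inside them, its state $s$ satisfies
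$$[s]=x\cdot(u_1\bar u,v_1\bar v)$$
for proper prefixes $\bar u$ of $u$ and $\bar v$ of $v$. All runs from $s$ on the corresponding periodic suffixes therefore stay uniformly close to a line of the stated slope. There are finitely many triples $(s,\bar u,\bar v)$, which proves the assertion.

Fix $J$. Draw a polygonal curve from the origin with $4J+1$ pieces, whose slopes cycle through
$$r(\mathbf u,\mathbf v),\quad r(\mathbf u',\mathbf v),\quad r(\mathbf u',\mathbf v'),\quad r(\mathbf u,\mathbf v').$$
Draw vertical lines through its odd-numbered breakpoints and horizontal lines through its even-numbered ones. Choose segments whose boundaries are these lines scaled by $\lambda$, up to $O(1)$. The curve crosses the lines transversally and avoids their intersections. So, as $\lambda\to\infty$, the runs scaled by $1/\lambda$ converge to the curve.

Now insert $D=\lfloor\delta\lambda\rfloor$ extra copies of $u$ into the first segment. Relative to the shifted grid, the scaled runs converge to a second curve. It starts parallel to the first, at vertical distance $\delta|u|\,r(\mathbf u,\mathbf v)$. For small enough $\delta>0$, it crosses the lines in the same order.

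Crossing a vertical line preserves the vertical distance between the curves. Crossing a horizontal line preserves their horizontal distance, so it multiplies the vertical distance by the new slope divided by the old one. On the last piece, the vertical distance is therefore
$$\delta|u|\,r(\mathbf u,\mathbf v)\,\theta^J.$$

On the other hand, the triangle inequality gives
$$d(\mu u_1,\mu u_1u^D)\le D\cdot d(\mu u_1,\mu u_1u),$$
and the last factor is finite by recurrence. The shift of the grid is $D|u|$. So the final vertical distance is at most $C\delta$, with $C$ independent of $J$. Hence $\theta^J$ is bounded and $\theta\le1$. ∎

**Lemma 7.** Suppose that during $[t_1,t_2]$ each of $\alpha$ and $\beta$ stays in one strongly connected component of the reader. If the class of $\alpha$ at $t_1$ is loose, then
$$|g(t_2)|\le n^{O(1)}\bigl(|g(t_1)|+1\bigr).$$

*Proof.* Put $\gamma=|g(t_1)|$, $\;t'=t_1+n\gamma$ and $t''=t_1+n(n+1)\gamma$. Coordinatewise,
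$$\beta(t_1)\le\alpha(t')\le\beta(t'').$$
If $t_2\le t''$, the claim is immediate. So assume $t_2>t''$.

Let $s$ be the state of $\alpha$ at time $t'$. Its class $x=[s]$ is loose. The class of every state visited by either run during $[t_1,t_2]$ can be sent to $x$. For $\alpha$, follow a path back to $s$. For $\beta$, follow a path back to its state at $t_1$, and then append the input letters between $\beta(t_1)$ and $\alpha(t')$.

*The clocks.* Move the origin to $\alpha(t')$. Let $(u_0,v_0)$ label a simple cycle at $s$, and put $r_0=|v_0|/|u_0|$. Fix one successor for each state and letter.

Run the reader from $s$ on the actual remainder of tape 1 and on $v_0^\omega$. Let $f(i)$ count the letters of $v_0^\omega$ read before the $i$-th letter of tape 1. Symmetrically, run it on $u_0^\omega$ and the actual remainder of tape 2. Let $h(j)$ count the letters of $u_0^\omega$ read before the $j$-th letter of tape 2. Set $f(0)=h(0)=0$.

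Both functions are nondecreasing, and $f(i+c)-f(i)\ge\lfloor c/n\rfloor$. Their increments are at most $n$. The increments of each are output by a deterministic automaton with at most $n^2$ states that reads the corresponding tape. Define
$$\Phi(i,j)=f(i)-r_0h(j).$$

*Cycles have weight zero.* Run these two automata alongside $\alpha$ during $[t',t_2]$, or alongside $\beta$ during $[t'',t_2]$. This gives a path in a graph with at most $n^5$ vertices. Weight each edge by the change in $\Phi$, which is at most $n^2$ in absolute value.

Take a cycle formed by edges of this path. Let it read $(u,v)$ and increase the clocks by $\Delta f$ and $\Delta h$. Let $(u_1,v_1)$ be the input from the origin to an occurrence of its first vertex. Put $\mathbf u=u_1u^\omega$ and $\mathbf v=v_1v^\omega$.

By Lemma 5, the words $\mathbf u,\mathbf v,u_0^\omega,v_0^\omega$ are recurrent at $x$. Iterating the two cycles, and using the runs that define the clocks, gives
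$$r(\mathbf u,\mathbf v)=\frac{|v|}{|u|},\quad r(u_0^\omega,v_0^\omega)=r_0,\quad r(\mathbf u,v_0^\omega)=\frac{\Delta f}{|u|},\quad r(u_0^\omega,\mathbf v)=\frac{|v|}{\Delta h}.$$
Lemma 6 yields $\Delta f=r_0\Delta h$. So the cycle has weight zero.

*Conclusion.* Removing cycles shows that $\Phi$ changes by at most $n^7$ along either path. It is $0$ at $\alpha(t')$, and at most $n^{O(1)}\gamma$ in absolute value at $\beta(t'')$. Hence
$$|\Phi(\alpha(t_2))-\Phi(\beta(t_2))|\le n^{O(1)}(\gamma+1).$$
These two points have the same coordinate sum, so $f$ and $-r_0h$ contribute to the difference with the same sign. The difference is therefore at least $\lfloor|g(t_2)|/n\rfloor$. ∎

**Proof of Theorem 3.** Suppose $|g|$ reaches $G$. Exchange the runs if necessary, so that $g=G$ at the first such time. By Lemma 4, the class of $\alpha$ is loose from then on. The remaining time splits into at most $2n$ intervals, separated by single steps, in which neither run changes component. Applying Lemma 7 to each gives $|g|\le G\cdot n^{O(n)}=n^{O(n^2)}$. ∎

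### B.3 Arbitrary topologies

**Proof of Theorem 4.** Let $n$ be the size of the network and $m$ its number of vertices. We use two observations.

*Hiding.* Given a connected induced subgraph with at least one edge, let each of its readers guess the letters on its other edges and skip those steps. The result is a network. No hidden edge is shared by two of its readers, so each of its runs is the restriction of a run of the whole network. Its lag is therefore finite.

*Distance.* Suppose every point of a two-tape run $\alpha$ is within $k$, in both coordinates, of a point of $\beta$. Then $\operatorname{dist}(\alpha,\beta)\le k$, by monotonicity. Now consider two readers on the same two tapes, whose runs on common inputs are at uniformly bounded distance. Their disjoint union satisfies the hypothesis of Theorem 3, by the triangle inequality. This already proves the bound for two readers.

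*Step 1: removing double edges.* Suppose $p$ and $q$ share two edges. By the observations, all their runs restricted to these tapes, on a common input, are within $K_1=n^{O(n^2)}$ of one another.

Obtain a deterministic reader $R$ from the restricted reader of $p$ by fixing its choices. Listing the letters in the order in which $R$ reads them gives a bijection $\Sigma^\omega\times\Sigma^\omega\to\Sigma^\omega$. Replace the two tapes by this single tape.

Each of $p$ and $q$ now simulates a copy of $R$, which distributes the new tape into two internal queues. It advances $R$ only when it needs a letter that is missing. Steps that read from the queues are absorbed into the preceding transition.

The run of $R$ is within $K_1$ of the simulated run. So, when $t$ letters of the two old tapes have been consumed, between $t$ and $t+nK_1+1$ letters of the new tape have been read. The queues are therefore bounded. The new automaton reads every tape infinitely often in every run, so its reachable part is a reader.

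Do this for all double edges. Runs of the two networks correspond. A cut of skew $k$ in either gives a cut of skew at most $2k+O(nK_1)$ in the other. Here we use that, on an old pair of tapes, totals that differ by $k$ give individual counts that differ by at most $k+K_1$.

We may thus assume that the graph is simple, with readers of at most $\nu$ states, where $\nu\ge2$ is doubly exponential in $n$.

*Step 2: chordless cycles.* Restrict the network to a chordless cycle $p_1,\dots,p_l$. Form the product of $p_2,\dots,p_l$ in which neighbours read their common edge simultaneously.

Some step is always possible: an end reader wants its edge to $p_1$, or two neighbours want their common edge. Select the first possible step. A cycle of the product moves some reader, hence its neighbours, hence all readers. After hiding the inner edges, the product is a reader on the two tapes of $p_1$, with at most $\nu^m$ states.

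We will use the following fact:

> (‡) If two prefixes of a run differ by at most $c$ letters on one tape, their lengths differ by at most $\nu(c+1)$.

Take a prefix of $p_1$ and a cut of bounded skew containing it. Compare this cut with a prefix of the product that agrees with $p_1$ on the edge $p_1p_2$. Applying (‡) successively to $p_2,\dots,p_l$ bounds the discrepancy on the edge $p_lp_1$.

So Theorem 3 applies. Every prefix of $p_1$ belongs to a cut of the cycle with skew at most $K_2$, where $K_2$ is triply exponential in $n$. Any vertex of the cycle can serve as $p_1$.

*Step 3: all cycles.* Fix a run. For an edge $pq$, let $\tau_{pq}(t)$ be the first time at which $q$ has read as many letters of that edge as $p$ has at time $t$. This map is $\nu$-Lipschitz. By (‡),
$$|\tau_{qp}(\tau_{pq}(t))-t|\le\nu.$$
For a walk $W$, let $\tau_W$ be the composite of these maps. For a simple cycle $W$ with a base point and a direction, put $D(W)=\sup_t|\tau_W(t)-t|$.

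If $W$ is chordless, Step 2 and (‡) give $D(W)\le m\nu^m(K_2+1)$.

Otherwise write $W=W_1W_2W_3$, with a chord $e$ joining the ends of $W_2$. The cycles $W_2e^{-1}$ and $W_1eW_3$ are shorter. Let $D'\ge1$ bound their values. Then $\tau_{W_2}$ and $\tau_e$ differ by at most $\nu(D'+1)$, and so $D(W)\le3\nu^mD'$.

By induction, every simple cycle satisfies $D(W)\le D:=(K_2+1)\nu^{O(m^2)}$.

Finally, take any prefix of any reader. Propagate it by the maps $\tau$ along a spanning tree rooted at that reader. This gives a cut with no discrepancy on tree edges. Every other edge closes a simple cycle with the tree, based at the lowest common ancestor of its ends. By the Lipschitz and inverse estimates, its discrepancy is at most $\nu^m(D+m)$. This bound is triply exponential in $n$. ∎

## C Proofs for Section 5 (lower bounds)

The systems below have participants $p$ and $q$. They are paced, have no final states, and accept every letter in every receiving state.

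Such a system is safe if and only if it cannot *deadlock*, with both participants receiving from empty channels. Indeed, without deadlock every execution extends to an infinite one, and pacing makes both participants receive infinitely often in it. If all sending menus are also $\Sigma$, the system is exact.

**Proof of Theorem 5.** We use deterministic queue machines that start with one letter. Each step removes one letter and appends one or two. These machines simulate Turing machines by rotating the tape through the queue. Thus halting is undecidable for them, and so is boundedness of the queue for machines without halting states.

Let all menus be $\Sigma$.

- Participant $p$ first sends one letter. In each round it receives a letter, computes the machine's step, and sends as many letters as that step appends. It is *faithful* as long as it sends the prescribed letters, including the initial one.
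- Participant $q$ receives one letter and sends one letter in each round. It is *faithful* as long as it copies.

A participant that becomes unfaithful completes its round and then changes mode. In *mode $(a,b)$*, it forever receives $a$ letters and then sends $b$.

(1) Unfaithful participants enter mode $(1,2)$. If $p$ faithfully completes a step into a halting state, it enters mode $(2,1)$.

If the machine halts, the faithful execution then loses a letter in each round and deadlocks.

Suppose the machine does not halt. By counting letters, a deadlock requires $p$ to be in mode $(2,1)$. Say $p$ entered this mode after $J$ receptions. Then $q$ was first unfaithful at its $j$-th send, for some $j\le J$.

At a deadlock after $r$ further rounds, $p$ would have sent at least $J+1+r$ letters and received at most $J+2r+1$. But $q$ would have sent at least
$$j+2(J+1+r-j)\ge J+2r+2.$$
So $qp$ would be nonempty, a contradiction.

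(2) Take a machine without halting states. Unfaithful participants enter mode $(3,1)$.

Suppose the machine's queue is bounded. Then the channels are bounded while both participants are faithful. While only $p$ is unfaithful, no round increases the number of letters. Once $q$ is unfaithful, give weight $1$ to letters in $pq$ and weight $2$ to letters in $qp$. No round increases the total weight. So the system is finite-state, and hence $k$-exhaustive for large $k$.

Suppose the queue is unbounded. Then for every $k$, a maximal faithful $k$-bounded execution is finite. It does not end in a deadlock. So it ends with a blocked sender and no enabled action, which violates $k$-exhaustivity.

(3) Take the same machines, but force $q$ to copy by giving it singleton sending menus. An unfaithful $p$ enters mode $(1,1)$. Exactness still holds on $pq$, and the system is safe. As in (2), it is $k$-MC for some $k$ exactly when the queue is bounded. ∎

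**Proof of Theorem 6.** All menus are $\Sigma$. We describe $p$ and $q$ as deterministic readers, with $pq$ as tape 1 and $qp$ as tape 2.

On a given input, let $P(j)$ and $Q(j)$ count their actions on tape 1 before their $j$-th action on tape 2. *The system is safe exactly when $P(j)\ge Q(j)$ for all inputs and all $j$.* Indeed, a deadlock gives $P(j)<Q(j)$ for the next position $j$. Conversely, if $P(j)<Q(j)$, then each participant needs a letter that the other sends only later, so the execution following this input deadlocks.

*Walkers.* Fix $N$ and a marker $\#$. At a point $(i,j)$, let $a$ and $b$ count the markers read on the two tapes, each capped at $2N$. Put
$$\sigma=\begin{cases}1/2&\text{if }a\le b,\\ 2/3&\text{if }a>b\text{ and }a\le N,\\ 1/3&\text{if }a>b\text{ and }a>N.\end{cases}$$
A *walker* reads tape 1 if $(i+j)\bmod 6<6\sigma$, and tape 2 otherwise. It has $O(N^2)$ states and reads both tapes in any six steps.

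Start walkers $\alpha$ and $\beta$ at $(c,0)$ and $(0,c)$, for a large absolute constant $c$. Walkers that meet stay together, so their gap $g$ is never negative.

The gap changes only while some counted marker has been read by just one walker. For each marker this lasts $O(g+1)$ steps, where $g$ is the gap when it is first read. There are at most $4N$ counted markers, so $g\le2^{O(N)}$ on all inputs.

Suppose markers occur alternately on tapes 1 and 2, sufficiently far apart. Let $\sigma$ be the value in force between the two markers of a pair. Up to additive constants, the first marker multiplies the gap by $2\sigma$ and the second by $1/(2(1-\sigma))$.

The first $N$ pairs thus double the gap, and the last $N$ halve it, each up to an absolute constant. For large $c$, the gap exceeds $2^N$ in the middle and ends below an absolute constant.

Define $A(j)$ and $B(j)$ for the walkers as $P(j)$ and $Q(j)$ were defined for the participants. Then $A\ge B$ on all inputs. Choose an absolute constant $D$ such that $A-B<D$ eventually on the inputs just described.

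*A hidden computation.* Take a Turing machine and an input on which it uses less than $2^N$ space. Build a queue machine of polynomial size that appends one letter per step and starts on a queue consisting of a letter $\triangleright$ followed by blanks. It emits the letter $\checkmark$ only if the Turing machine accepts. If the Turing machine accepts, it emits $\checkmark$ whenever the queue has length at least $2^N$. It does not use $\#$.

Each participant performs a private check.

- Participant $p$ checks that, after sending its first $\triangleright$, it sends blanks until it receives its first $\triangleright$. From then on it must send the machine's outputs on the letters received, starting with that $\triangleright$, up to the output $\checkmark$.
- Participant $q$ checks that the factors it receives and sends, from the first $\triangleright$ to the next $\checkmark$, are equal.

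Each check uses a buffer of constant size and is abandoned on overflow. A participant whose check succeeds is *convinced*.

If both are convinced, then tape 1 contains a genuine computation, so the Turing machine accepts. Conversely, suppose it accepts. Between the doubling and halving phases, both walkers alternate three letters of each tape, and a round trip holds at least $2^N$ letters. Faithful choices in this phase convince both participants.

*The system.* Participant $p$ follows $\alpha$ but keeps $D$ letters ahead of it on tape 1, storing them in its state. Once convinced, it gives up this lead. Participant $q$ follows $\beta$, and once convinced it keeps $D$ letters ahead on tape 1.

The system has polynomial size and is exact and paced. Its lag is finite. By Lemma 3, it is $k$-MC for some $k$ exactly when it is safe.

We always have $P\ge A$ and $Q\le B+D$. If $p$ is never convinced, then $P=A+D\ge Q$. If $q$ is never convinced, then $Q=B\le P$. So the system is safe if the Turing machine rejects.

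If it accepts, choose an input that convinces both participants and then runs the halving phase. Eventually $P=A<B+D=Q$, so the system is unsafe. Since EXPSPACE is closed under complement, this proves hardness.

Finally, take a rejecting machine. The system is then $k$-MC for some $k$, and its gap reaches $2^N$ on some input. By Lemma 2, every such $k$ is at least $2^N$. ∎
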